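# Quasi-Distances for Clustering Validation: A Proof by Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a simpler proof of the theorem of Luo, Xiong, Zhan, Wu, and Shi that a symmetrized conditional entropy is a quasi-distance between partitions. For the averaged conditional entropy, we obtain the triangle law by summing one table by rows and by columns. No conditional chain rule is needed. For the conditional entropy defined as a difference, a standard one-line argument suffices. In addition, a comparison on two objects gives the least distance between distinct partitions in both cases. This shows that one clause of the original statement, the uniqueness of the minimum, needs a nondegeneracy condition, and it identifies that condition exactly. Every other clause is proved under the original hypotheses, and all the distances listed by Luo et al. satisfy the condition.

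**Index Terms**—Clustering validation, partition entropy, quasi-distance, double counting.

## 1 Introduction

A clustering is often validated by its distance from the partition given by the class labels. A classical choice is the sum of the two conditional Shannon entropies, which is a metric [10], [4], [8]. Similar metrics are known for the Goodman-Kruskal coefficient [11], for Tsallis entropies [2], and, as pseudometrics, for monotone submodular functions [3], [5].

Luo et al. [6] treated general partition entropies. Their main result [6, Theorems 3 and 4] states that the sum of the two conditional entropies is a quasi-distance, for each of two definitions of conditional entropy. Their proof follows the classical one for the Shannon entropy. It establishes a conditional chain inequality for three partitions, and combines it with the monotonicity of conditional entropy in each argument. For the averaged conditional entropy, we know of no other proof in this generality.

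However, the conditional chain inequality can be avoided. We assign a cost to each subset of the data and bound the change in cost when one subset is split. The triangle law then follows by adding up the costs of the cells in the intersection table of two partitions. The cost is the weighted impurity used for decision trees [1], and the bound compares the two quantities in Quinlan's gain ratio [9].

We also settle the claim in [6] that the distance is minimal only for equal partitions. This claim is not proved there, and it fails for some partition entropies. We give a necessary and sufficient condition for it.

**Overview.** Sections 2 and 3 recall the definitions. Section 4 contains the whole proof, followed by examples. Section 5 compares it with the original proof and examines the hypotheses. Section 6 concludes the paper.

## 2 Basic Concepts

We follow the notation of [6]. The data set $A$ has $N\ge 2$ objects, since the case $N=1$ is trivial. For a nonempty finite set $X$, the set of its partitions is $PART(X)$. We write $\pi\subseteq\sigma$ when $\pi$ refines $\sigma$, and $\pi\wedge\sigma$ for the coarsest common refinement. The *trace* $\pi_X$ consists of the nonempty intersections of $X$ with the blocks of $\pi$.

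**Definition 1.** *A function $d:PART(A)^2\to\mathbb R$ is a quasi-distance if, for all $\pi,\sigma,\tau$,*

1. *$d(\pi,\sigma)$ is the minimum value of $d$ exactly when $\pi=\sigma$ (minimum reachable),*
2. *$d(\pi,\sigma)=d(\sigma,\pi)$ (symmetry), and*
3. *$d(\pi,\tau)\le d(\pi,\sigma)+d(\sigma,\tau)$ (the triangle law).*

## 3 Partition Entropy and Conditional Entropy

### 3.1 Definitions and Postulates

Let $\mathcal M$ be a real function of probability vectors that is *symmetric* (unchanged by permuting entries) and *expansible* (unchanged by appending zeros). Let $\mathcal H(\alpha)$ be its value at the relative block sizes of a partition $\alpha$. For $\alpha,\beta\in PART(X)$, the two conditional entropies of $\beta$ given $\alpha$ are

$$\mathcal C^1(\alpha,\beta)=\sum_{Y\in\alpha}\frac{|Y|}{|X|}\,\mathcal H(\beta_Y),\qquad \mathcal C^2(\alpha,\beta)=\mathcal H(\alpha\wedge\beta)-\mathcal H(\alpha).$$

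**Definition 2** ([6], [7]). *Let $\mathcal C$ be $\mathcal C^1$ or $\mathcal C^2$. Then $\mathcal H$ is a partition entropy for $\mathcal C$ if the following postulates hold on every nonempty finite set.*

- **Postulate 1.** $\mathcal H$ is Schur-concave in the relative block sizes.
- **Postulate 2.** If $\alpha\subseteq\alpha'$, then $\mathcal C(\alpha,\beta)\le\mathcal C(\alpha',\beta)$.
- **Postulate 3.** If $\beta\subseteq\beta'$, then $\mathcal C(\alpha,\beta')\le\mathcal C(\alpha,\beta)$.

### 3.2 Two Special Cases of the Postulates

Taking the one-block partition $\{X\}$ as the condition gives two facts about $\alpha,\beta\in PART(X)$.

**Fact I.** $\mathcal H(\beta)\le\mathcal H(\alpha\wedge\beta)$. This is Postulate 3, because $\mathcal C(\{X\},\cdot)$ and $\mathcal H$ differ by a constant.

**Fact II.** If $\mathcal C=\mathcal C^1$, then $\mathcal C^1(\alpha,\beta)\le\mathcal H(\beta)$. This is Postulate 2 for $\alpha\subseteq\{X\}$.

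## 4 From Conditional Entropy to Quasi-Distance

Let $\mathcal H$ be a partition entropy for $\mathcal C$, and put

$$d(\pi,\sigma)=\mathcal C(\pi,\sigma)+\mathcal C(\sigma,\pi).$$

We write $d^1$ or $d^2$ according to the choice of $\mathcal C$. Symmetry is evident. For the triangle law, it suffices to prove

$$\mathcal C(\pi,\tau)\le\mathcal C(\pi,\sigma)+\mathcal C(\sigma,\tau), \tag{1}$$

since we can then exchange $\pi$ and $\tau$ and add the two inequalities.

We first deal with the minimum. Define

$$\begin{aligned}
&c=\mathcal M(1), &&\delta=\tfrac2N\left[\mathcal M(\tfrac12,\tfrac12)-\mathcal M(1)\right] &&\text{for }\mathcal C^1,\\
&c=0, &&\delta=\mathcal M(\tfrac1N,\dots,\tfrac1N)-\mathcal M(\tfrac2N,\tfrac1N,\dots,\tfrac1N) &&\text{for }\mathcal C^2.
\end{aligned}$$

**Lemma 1.** *We have $\delta\ge0$, $d(\pi,\pi)=2c$ for all $\pi$, and $\min_{\pi\ne\sigma}d(\pi,\sigma)=2c+\delta$.*

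**Proof.** Let $\iota$ be the partition of $A$ into singletons, and let $\iota_{xy}$ arise from it by merging two objects $x$ and $y$. By the definitions, $\mathcal C(\pi,\sigma)=c$ if $\pi\subseteq\sigma$, and $\mathcal C(\iota_{xy},\sigma)=c+\delta$ if $\sigma$ separates $x$ and $y$. In particular, $d(\pi,\pi)=2c$. Postulate 2 gives $\mathcal C(\pi,\sigma)\ge\mathcal C(\iota,\sigma)=c$ for all $\pi,\sigma$, so $\delta\ge0$.

If $\pi\neq\sigma$, one of them, say $\pi$, joins a pair $x,y$ that the other separates. Postulate 2 now gives $\mathcal C(\pi,\sigma)\ge\mathcal C(\iota_{xy},\sigma)=c+\delta$. Hence $d(\pi,\sigma)\ge2c+\delta$, with equality for the pair $(\iota_{xy},\iota)$. □

### 4.1 When the Conditional Entropy Is $\mathcal C^1$

**Theorem 1.** *Let $\mathcal H$ be a partition entropy for $\mathcal C^1$. Suppose that*

$$\mathcal H(\alpha\wedge\beta)\le\mathcal H(\alpha)+\mathcal C^1(\alpha,\beta) \tag{2}$$

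*for all partitions $\alpha,\beta$ of each nonempty $X\subseteq A$. Then $d^1$ is symmetric, obeys the triangle law, and is minimal whenever $\pi=\sigma$. It is a quasi-distance if and only if $\delta>0$.*

**Proof.** By Lemma 1, only (1) remains. Facts I and II and (2) give

$$\mathcal C^1(\alpha,\beta)\le\mathcal H(\beta)\le\mathcal H(\alpha)+\mathcal C^1(\alpha,\beta). \tag{3}$$

Fix $\tau$, and give each $X\subseteq A$ the cost $w(X)=\frac{|X|}{N}\mathcal H(\tau_X)$, with $w(\emptyset)=0$. Take $\beta=\tau_X$ in (3) and multiply by $|X|/N$:

$$\sum_{Y\in\alpha}w(Y)\;\le\; w(X)\;\le\;\frac{|X|}{N}\mathcal H(\alpha)+\sum_{Y\in\alpha}w(Y). \tag{4}$$

Form the table whose rows are the blocks $A_i$ of $\pi$, whose columns are the blocks $B_j$ of $\sigma$, and whose cells are the sets $A_i\cap B_j$. Apply the right half of (4) to each row, with $\alpha=\sigma_{A_i}$, and the left half to each column, with $\alpha=\pi_{B_j}$:

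$$\sum_i w(A_i)\;\le\;\mathcal C^1(\pi,\sigma)+\sum_{i,j}w(A_i\cap B_j)\;\le\;\mathcal C^1(\pi,\sigma)+\sum_j w(B_j).$$

The first sum is $\mathcal C^1(\pi,\tau)$ and the last is $\mathcal C^1(\sigma,\tau)$. This is (1). □

Condition (2) is the hypothesis of [6, Theorem 3]. Its range is left implicit in that statement, but the proof in [6] also applies it on arbitrary subsets of $A$. Section 5.3 shows that assuming it on $A$ alone would not suffice.

### 4.2 When the Conditional Entropy Is $\mathcal C^2$

**Theorem 2.** *Let $\mathcal H$ be a partition entropy for $\mathcal C^2$. Then $d^2$ is symmetric, obeys the triangle law, and is minimal whenever $\pi=\sigma$. It is a quasi-distance if and only if $\delta>0$.*

**Proof.** By Fact I and Postulate 2,

$$\mathcal C^2(\pi,\tau)-\mathcal C^2(\pi,\sigma)=\mathcal H(\pi\wedge\tau)-\mathcal H(\pi\wedge\sigma)\le\mathcal C^2(\pi\wedge\sigma,\tau)\le\mathcal C^2(\sigma,\tau).$$

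This is (1), and Lemma 1 gives the rest. □

This computation is the familiar one for monotone submodular functions, and we claim no novelty for it. See [3, Lemma 11] and [5, Lemma 8.1]; the latter credits the underlying construction to Björner.

### 4.3 Examples

Table 1 lists the distances considered in [6]. Their measure functions are symmetric, expansible, and concave. Every such function defines a partition entropy for $\mathcal C^1$ [7]. We use this published criterion only for examples.

TABLE 1
The Minimum and the Gap above It

| Entropy | $\mathcal M(p)$ | Distance | Minimum $2c$ | Gap $\delta$ |
|---|---|---|---|---|
| Shannon | $-\sum p_i\log_2p_i$ | $d^1=d^2$ | 0 | $2/N$ |
| Pal | $\sum p_ie^{1-p_i}$ | $d^1$ | 2 | $2(\sqrt e-1)/N$ |
| Gini | $\sum p_i(1-p_i)$ | $d^1$ | 0 | $1/N$ |
| Goodman-Kruskal | $1-\max p_i$ | $d^1$ | 0 | $1/N$ |
| Gini | $\sum p_i(1-p_i)$ | $d^2$ | 0 | $2/N^2$ |

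**The first three rows.** Here $\mathcal M(p)=\sum p_ig(p_i)$. As observed in [6, Corollary 1], (2) holds cell by cell if $g(xy)\le g(x)+g(y)$ for $x,y\in(0,1]$. This is an equality for the Shannon entropy, and it reads $(1-x)(1-y)\ge0$ for the Gini index. For the Pal entropy, convexity gives $e^{-xy}\le ye^{-x}+(1-y)\le e^{-x}+e^{-y}$.

**The fourth row.** Let $Y$ be a largest block of $\alpha$, and let $Z$ be a largest block of $\beta_Y$. Keeping only the term of $Y$ in $\mathcal C^1$, we get

$$\mathcal H(\alpha)+\mathcal C^1(\alpha,\beta)\ge\frac{|X|-|Y|}{|X|}+\frac{|Y|-|Z|}{|X|}\ge\mathcal H(\alpha\wedge\beta).$$

**The last row.** Here $|X|^2\,\mathcal C^2(\alpha,\beta)$ counts the ordered pairs joined by $\alpha$ and separated by $\beta$, so Postulates 2 and 3 hold. Postulate 1 does not depend on $\mathcal C$.

Since $\delta>0$ in every row, all five functions are quasi-distances.

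## 5 Analysis of the Proof and Its Hypotheses

Nothing in this section is needed for Section 4.

### 5.1 Comparison with the Original Proof

For $\mathcal C^1$, the proof in [6] has three stages:

1. It expresses $\mathcal C^1(\pi\wedge\tau,\sigma)$ as an average of conditional entropies of traces.
2. It applies (2) on each block to derive $\mathcal C^1(\tau,\pi\wedge\sigma)\le\mathcal C^1(\tau,\pi)+\mathcal C^1(\pi\wedge\tau,\sigma)$.
3. A separate lemma combines this inequality with the general forms of Postulates 2 and 3.

We keep the idea of applying (2) on each block. The decomposition, the conditional chain inequality, and the separate lemma are replaced by one exchange of the order of summation.

The argument also uses less. It derives (1) from (3) alone, for an arbitrary real function $\mathcal H$ on partitions. If $\mathcal H$ vanishes on one-block partitions, the converse holds too: the two halves of (3) are (1) for the triples $(\alpha,\{X\},\beta)$ and $(\{X\},\alpha,\beta)$. For such $\mathcal H$, no weaker assumption can give (1) on all subsets of $A$.

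Moreover, if one starts from a symmetric, expansible, concave $\mathcal M$, the triangle law no longer depends on the criterion of [7]. Fact II is then Jensen's inequality, as noted for another purpose in [6, Section 6.2]. Fact I follows by merging two blocks at a time, because $(a,b,\dots)$ is a convex combination of $(a+b,0,\dots)$ and $(0,a+b,\dots)$.

### 5.2 The Condition $\delta>0$

Theorems 3 and 4 of [6] omit this condition. The zero entropy shows that it is needed. The following examples show that excluding constant entropies is not enough.

**An example for $\mathcal C^1$.** Let $p_{(1)}\ge p_{(2)}$ be the two largest entries of $p$, padded with zeros, and let $\mathcal M(p)=2-p_{(1)}-p_{(2)}$. This function is symmetric, expansible, and concave. It satisfies (2) because $1\le\mathcal M\le2$. However, any two partitions with at most two blocks each are at the minimum distance 2.

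**An example for $\mathcal C^2$.** Let $\mathcal H=\min\{\mathcal H_{sha},1\}$, where $\mathcal H_{sha}$ is the Shannon entropy in bits. Postulates 1 and 3 are inherited from $\mathcal H_{sha}$. Also,

$$\mathcal C^2(\alpha,\beta)=\min\left\{\mathcal C^2_{sha}(\alpha,\beta),\ \max\{0,1-\mathcal H_{sha}(\alpha)\}\right\}.$$

Neither entry increases when $\alpha$ is refined, so Postulate 2 holds. However, $\{\{1,2\},\{3,4\}\}$ and $\{\{1,3\},\{2,4\}\}$ are at distance 0. A similar degeneracy for set functions is noted in [3].

### 5.3 The Range of Condition (2)

Let $A=\{1,2,3,4\}$, and take the symmetric, expansible, concave function

$$\mathcal M(p)=\min\left\{3(1-p_{(1)}),\ 1+3(1-p_{(1)}-p_{(2)}),\ 2\right\}.$$

We check that (2) holds on $A$ itself. Replacing $\beta$ by $\alpha\wedge\beta$ changes neither side, so we may assume $\beta\subseteq\alpha$. The cases $\beta=\alpha$ and $\alpha=\{A\}$ are equalities. Table 2 gives the others.

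TABLE 2
Condition (2) on Four Objects

| Block sizes of $\alpha$ | Block sizes of $\beta$ | $\mathcal H(\beta)$ | $\mathcal H(\alpha)$ | $\mathcal C^1(\alpha,\beta)$ |
|---|---|---|---|---|
| 3, 1 | 2, 1, 1 | 3/2 | 3/4 | 3/4 |
| 3, 1 | 1, 1, 1, 1 | 2 | 3/4 | 3/2 |
| 2, 2 | 2, 1, 1 | 3/2 | 1 | 1/2 |
| 2, 2 | 1, 1, 1, 1 | 2 | 1 | 1 |
| 2, 1, 1 | 1, 1, 1, 1 | 2 | 3/2 | 1/2 |

Nevertheless, for $\pi=\{\{1,2,3\},\{4\}\}$ and $\sigma=\{\{1,2\},\{3\},\{4\}\}$,

$$d^1(\pi,\iota)=\tfrac32>\tfrac34+\tfrac12=d^1(\pi,\sigma)+d^1(\sigma,\iota).$$

Thus the hypothesis of [6, Theorem 3] cannot be restricted to partitions of $A$.

## 6 Conclusions

We proved the triangle law for the averaged conditional entropy by summing the costs of an intersection table in two ways. The only input is a two-sided bound on the effect of splitting one set. Together with the standard argument for $\mathcal C^2$ and a comparison on two objects, this yields the quasi-distance theorem of [6] in every case in which it is true, namely when $\delta>0$.
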